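\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\lk}{\overleftarrow{\kappa}}
\newcommand{\SO}[1]{\operatorname{SO}(#1)}
\newcommand{\SE}[1]{\operatorname{SE}(#1)}
\DeclareMathOperator{\Hom}{Hom}

\title{Intertwiners by Restriction\\
\large A Short Proof that Equivariant Layers are Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feature spaces of a steerable convolutional network are induced
representations of a group $G$, and its linear layers are intertwiners.
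Cohen, Geiger and Weiler showed that these layers are cross-correlations, and
described their kernels in three equivalent ways: on the group, on a coset
space, and on a double coset space.

We give a short proof of the whole theorem. Its algebraic content is one
observation, used four times: an equivariant function can be restricted,
without loss, to any set that meets every orbit. No two-argument kernel and no
cocycle identity is needed. The existence of a kernel, which the original
argument assumes, follows from the Radon--Nikodym theorem, and Fubini's theorem
makes the kernel constraint hold at every point. The stabilizers need not be
compact and the representations need not be unitary.

For unitary representations, the same kernels also describe layers such as the
identity, provided that the measure is allowed to depend on the layer.
\end{abstract}

\section{Introduction}

A convolutional network applies the same filter at every position, so its
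layers commute with translations. Group equivariant networks extend this design
to other symmetries \citep{CW16}, and steerable networks extend it from scalar
features to vector and tensor fields \citep{CW17}. It is natural to ask whether
any equivariant linear layer is missed by using only convolutions.
\citet{KT18} showed that none is, for scalar fields and compact groups.
\citet{CGW18,CGW19} treated fields of any type on homogeneous spaces and
determined the admissible kernels. For finite groups their result is the
intertwining theorem of \citet{Mackey51}.

The proof of \citet{CGW18} is a direct calculation. The layer is assumed to be
an integral operator, and its two-argument kernel is reduced to a one-argument
kernel, once for each of two realizations of the feature space. The maps between
the various spaces of fields and kernels are then given by formulas, which are
checked using identities for the cocycle of a section.

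Later work has mostly addressed the analysis. \citet{Aronsson21} gives a
reproducing kernel criterion for a layer to be convolutional, for unimodular Lie
groups with compact stabilizer. \citet{JW22} use distributional kernels on
Euclidean space, an approach that goes back to \citet{Bruhat56}.
\citet{Nyholm25} explain the right-equivariance constraint as a choice among
kernels that define the same operator. \citet{Fluhr26} and \citet{Ibort26} extend
the two-argument constraint to non-transitive actions and to groupoids, again
starting from an integral operator. Closest to our treatment of the analysis is
\citet[Theorem~1]{KK25}, who represent a bounded equivariant map by a single
measure. That theorem concerns scalar fields with outputs on $G$, so that no
kernel constraint or double coset arises. We claim no improvement in that case.

Our tools are standard, and our contribution is the way they are combined.
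Evaluating a layer at the identity is the usual proof of Frobenius reciprocity.
Lemma~\ref{lem:res} is folklore: it expresses the equivalence of a groupoid with
its restriction to a set meeting all orbits. The case of one point per orbit
underlies Mackey's theorem, and is applied to steerable kernels by
\citet{Garbarz26} and \citet{Ibort26}. The use of essential values in
Section~\ref{sec:step3} is borrowed from ergodic theory
\citep[Appendix~B]{Zimmer84}.

\subsection{Outline and Summary of Results}

The theorem of \citet{CGW18} says that the following is a commutative diagram of
isomorphisms:
\begin{equation}\label{eq:diagram}
\begin{tikzcd}
 & \HH_C \arrow[r,"\Lambda_\HH"] & \HH_G\\
\K_D \arrow[r,"\Omega_\K"] & \K_C \arrow[u,"\Gamma_C"] \arrow[r,"\Lambda_\K"]
 & \K_G \arrow[u,"\Gamma_G"]
\end{tikzcd}
\end{equation}
The upper row consists of spaces of intertwiners, the lower row consists of
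spaces of kernels, and the vertical arrows form cross-correlations.

Section~\ref{sec:background} contains the restriction lemma,
Section~\ref{sec:induced} applies it to fields, and Section~\ref{sec:main} states
and proves the theorem. There are three savings. First, the lemma allows several
points per orbit, so it gives every horizontal arrow as well as the reduction of
a layer to its value at one point. Second, the kernel is obtained on the input
space itself, so its right-equivariance requires no argument. Third, the twisted
correlation $\Gamma_C$ is a restriction of $\Gamma_G$ and needs no separate
derivation. If one grants, as the original proof does, that a kernel exists and
is determined pointwise by its operator, then our proof reduces to the lemma and
changes of variable.

The statement needs one clarification. It is false that \emph{every} equivariant
linear map is a correlation with a function: the identity map on signals on $\R$
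is a counterexample. One must either impose a condition on the map or allow more
general kernels, and we do both. Theorem~\ref{thm:main} uses a condition that is
necessary, and that holds for the integral operators of \citet{CGW18}.
Section~\ref{sec:general}, which the main proof does not use, treats more general
kernels. Section~\ref{sec:examples} gives two examples.

\section{Mathematical Background}\label{sec:background}

\subsection{Cosets and double cosets}

Let $H_1,H_2$ be subgroups of a group $G$, and let $(\rho_i,V_i)$ be a
finite-dimensional representation of $H_i$, both real or both complex. Choose
arbitrary representatives $s_i:G/H_i\to G$ of the cosets and
$\gamma:H_2\backslash G/H_1\to G$ of the double cosets. Define
$\h_i(x,g)\in H_i$ by
\begin{equation}\label{eq:h}
 g\,s_i(x)=s_i(gx)\,\h_i(x,g).
\end{equation}
We will use nothing about $\h_i$ beyond this definition.

\subsection{Restriction of equivariant functions}

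\begin{lemma}\label{lem:res}
Let a group $L$ act on a set $X$, and linearly on a vector space $W$. Let
$S\subseteq X$ meet every orbit. Then restriction to $S$ is a linear isomorphism
from the equivariant functions $X\to W$ onto the functions $F:S\to W$ such that
\begin{equation}\label{eq:res}
 \boxed{F(ax)=aF(x)\quad\text{whenever $a\in L$ and both $x$ and $ax$ lie in $S$.}}
\end{equation}
\end{lemma}

\begin{proof}
Every restriction satisfies Eq.~\ref{eq:res}. Given such an $F$, the only
possible equivariant extension is $\hat F(ax)=aF(x)$, for $a\in L$ and $x\in S$.
It is well defined, since $ax=bx'$ with $x,x'\in S$ gives $F(x')=b^{-1}aF(x)$.
It is equivariant, since $\hat F(cax)=caF(x)=c\hat F(ax)$.
\end{proof}

\subsection{Measures}\label{sec:measures}

Whenever we integrate, $G$ is locally compact, Hausdorff and second countable,
the $H_i$ are closed, and the $\rho_i$ are continuous. (For groups that are not
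second countable, see Section~\ref{sec:original}.) As in \citet{CGW18}, $G/H_1$
carries a nonzero $G$-invariant Radon measure, written $dy$. Measures are
completed. For the functions on $G$ considered below, ``almost everywhere''
means on almost every coset $yH_1$.

Besides the theorems of Radon--Nikodym and Fubini, the main proof uses one
standard fact: there is a Borel section $\sigma:G/H_1\to G$ that maps compact
sets to relatively compact sets \citep[Lemma~1.1]{Mackey52}. It need not be equal
to $s_1$.

\section{Induced Representations}\label{sec:induced}

\subsection{The two realizations}\label{sec:realizations}

The representation induced from $\rho_i$ acts on the space of Mackey functions
\[
 \I_G^i=\{f:G\to V_i \mid f(gh)=\rho_i(h)^{-1}f(g)\text{ for all }g\in G,\ h\in H_i\}
\]
by $[\pi_i(u)f](g)=f(u^{-1}g)$. These are the equivariant functions for the
action $h\cdot g=gh^{-1}$ of $H_i$ on $G$. Apply Lemma~\ref{lem:res} with
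$S=s_i(G/H_i)$. Only $h=e$ carries a point of $S$ into $S$, so
$f\mapsto f_C=f\circ s_i$ is an isomorphism onto the space $\I_C^i$ of all
functions $G/H_i\to V_i$. Call its inverse $\Lambda_i$. By Eq.~\ref{eq:h},
\[
 [\pi_i(u)f]_C(x)=f(u^{-1}s_i(x))=\rho_i(\h_i(x,u^{-1}))^{-1}f_C(u^{-1}x),
\]
which is the usual transformation law of a field on $G/H_i$. The two realizations
are therefore equivalent, and $\Lambda_\HH\Psi=\Lambda_2\Psi\Lambda_1^{-1}$
identifies their intertwiners.

\subsection{Test fields}\label{sec:test}

Let $\D\subseteq\I_G^1$ be the space of Borel fields that are bounded on compact
sets and vanish outside a compact set of cosets. Write $f_n\to0$ \emph{boundedly}
if $f_n\to0$ pointwise, with the bounds and the compact set of cosets independent
of $n$. The action $\pi_1$ preserves $\D$, bounded convergence, and vanishing
almost everywhere.

In the factorization $g=\sigma(gH_1)h$, the element $h$ is a Borel function of
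$g$, and stays in a compact set when $g$ does. Hence $f\mapsto f\circ\sigma$
identifies $\D$ with the bounded Borel functions $G/H_1\to V_1$ of compact
support, and respects bounded convergence in both directions.

\section{Intertwiners: Elementary Approach}\label{sec:main}

We say that a linear map $\Phi:\D\to\I_G^2$ is \emph{continuous} if
$\Phi f_n\to0$ pointwise whenever $f_n\to0$ boundedly, and that it \emph{ignores
null sets} if $\Phi f=0$ whenever $f=0$ almost everywhere. We use the same terms
for maps $\D\to V_2$. Let $\HH_G$ be the space of $G$-equivariant linear maps
$\D\to\I_G^2$ with both properties, and let $\HH_C=\Lambda_\HH^{-1}\HH_G$ be its
counterpart in the other realization.

The spaces $\K_G$, $\K_C$ and $\K_D$ consist of the $\Hom(V_1,V_2)$-valued
functions on $G$, $G/H_1$ and $H_2\backslash G/H_1$ that satisfy, at every point,
\begin{align}
 \kappa(h_2gh_1)&=\rho_2(h_2)\,\kappa(g)\,\rho_1(h_1),
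   && h_i\in H_i,\label{eq:KG}\\
 \lk(hx)&=\rho_2(h)\,\lk(x)\,\rho_1(\h_1(x,h))^{-1},
   && h\in H_2,\label{eq:KC}\\
 \bar\kappa(d)&=\rho_2(h)\,\bar\kappa(d)\,\rho_1(\gamma(d)^{-1}h\gamma(d))^{-1},
   && h\in H_2\cap\gamma(d)H_1\gamma(d)^{-1}.\label{eq:KD}
\end{align}

Call $k:G\to\Hom(V_1,V_2)$ \emph{right-equivariant} if $k(yh)=k(y)\rho_1(h)$ for
$h\in H_1$. For $f\in\I_G^1$ the product $k(y)f(y)$ then depends only on $yH_1$,
so for a Radon measure $\mu$ on $G/H_1$ we can put
\[
 \langle k,f\rangle_\mu=\int_{G/H_1}k(y)f(y)\,d\mu(yH_1).
\]
We call $k$ \emph{locally integrable} if $kf$ is integrable for all $f\in\D$, or
equivalently if $k\circ\sigma$ is locally integrable. Taking $\mu=dy$, the
cross-correlation is
\begin{equation}\label{eq:corr}
 [\kappa\star f](g)=\int_{G/H_1}\kappa(g^{-1}y)f(y)\,dy
 =\langle\kappa,\pi_1(g)^{-1}f\rangle_{dy}.
\end{equation}

\begin{theorem}[Cohen, Geiger and Weiler]\label{thm:main}
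\leavevmode
\begin{enumerate}
\item[(a)] For any group $G$, the maps $\kappa\mapsto\lk=\kappa\circ s_1$ and
$\kappa\mapsto\bar\kappa=\kappa\circ\gamma$ are isomorphisms from $\K_G$ onto
$\K_C$ and $\K_D$.
\item[(b)] In the setting of Section~\ref{sec:measures}, the map
$\Gamma_G:\kappa\mapsto\kappa\,\star$ is an isomorphism from the locally
integrable kernels in $\K_G$, modulo equality almost everywhere, onto $\HH_G$.
\item[(c)] The element of $\HH_C$ that corresponds to $\kappa\,\star$ is the
twisted correlation $\Gamma_C\lk$, given by
\[
 [\lk\star f_C](x)=\int_{G/H_1}\lk(s_2(x)^{-1}y)\,
 \rho_1(\h_1(y,s_2(x)^{-1}))\,f_C(y)\,dy.
\]
\end{enumerate}
\end{theorem}

This is Diagram~\ref{eq:diagram}, with $\Lambda_\K\lk=\kappa$ and
$\Omega_\K\bar\kappa=\lk$, and with integrability and null kernels carried along
the lower row by (a).\footnote{The formula for $\Omega_\K$ in \citet{CGW18}
presumes that $s_1(\gamma(d)H_1)=\gamma(d)$, and agrees with ours in that case.
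We do not need this compatibility.} We prove the three parts in order.

\subsection{The three kernel spaces}

Let $H_2\times H_1$ act on $G$ by $g\mapsto h_2gh_1^{-1}$ and on $\Hom(V_1,V_2)$
by $A\mapsto\rho_2(h_2)A\rho_1(h_1)^{-1}$. The equivariant functions form $\K_G$.
Apply Lemma~\ref{lem:res} twice.
\begin{itemize}
\item Let $S$ be the image of $s_1$. Then $h_2s_1(x)h_1^{-1}$ lies in $S$ exactly
when it equals $s_1(h_2x)$, that is, when $h_1=\h_1(x,h_2)$. So Eq.~\ref{eq:res}
is Eq.~\ref{eq:KC}.
\item Let $S$ be the image of $\gamma$. Then $h_2\gamma(d)h_1^{-1}$ lies in $S$
exactly when it equals $\gamma(d)$, that is, when
$h_1=\gamma(d)^{-1}h_2\gamma(d)$. So Eq.~\ref{eq:res} is Eq.~\ref{eq:KD}.
\end{itemize}
This proves (a).

\subsection{Evaluation at the identity}\label{sec:step1}

Let $E\subseteq\I_G^1$ be any $G$-invariant subspace. Let $(u,h)\in G\times H_2$
act on $E\times G$ by $(f,g)\mapsto(\pi_1(u)f,\,ugh^{-1})$, and on $V_2$ by
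$\rho_2(h)$. An intertwiner $\Phi:E\to\I_G^2$ is the same thing as an equivariant
function $(f,g)\mapsto[\Phi f](g)$ that is linear in $f$. Apply
Lemma~\ref{lem:res} with $S=E\times\{e\}$. A point of $S$ is carried into $S$
exactly when $u=h$. So the formula
\begin{equation}\label{eq:eval}
 \boxed{[\Phi f](g)=T(\pi_1(g)^{-1}f)}
\end{equation}
is a linear bijection between intertwiners $\Phi$ and linear maps $T:E\to V_2$
such that
\begin{equation}\label{eq:T}
 T\pi_1(h)=\rho_2(h)T\qquad\text{for all }h\in H_2.
\end{equation}

Now take $E=\D$. By Eq.~\ref{eq:eval}, $\Phi$ is continuous, or ignores null
sets, if and only if $T$ has the same property. In view of Eq.~\ref{eq:corr}, it
remains to match the maps $T$ that have both properties and satisfy
Eq.~\ref{eq:T} with the pairings $\langle\kappa,\cdot\rangle_{dy}$. The next two
subsections do this with $dy$ replaced by any $H_2$-invariant Radon measure
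$\mu$.

\subsection{Existence and uniqueness of the kernel}\label{sec:step2}

If $k$ is right-equivariant and locally integrable, then
$\langle k,\cdot\rangle_\mu$ ignores $\mu$-null sets, and is continuous by
dominated convergence. Conversely, let $T$ have these two properties. For a
relatively compact Borel set $A\subseteq G/H_1$, define $m(A)\in\Hom(V_1,V_2)$ by
\begin{equation}\label{eq:m}
 m(A)v=Tf_{A,v},\qquad\text{where }f_{A,v}\circ\sigma=1_A\,v.
\end{equation}
Continuity makes $m$ countably additive within each compact set, and $m$ vanishes
on $\mu$-null sets. Apply the Radon--Nikodym theorem to its entries, on an
exhausting sequence of compact sets. It gives $m=k_0\mu$, with $k_0$ Borel,
locally integrable, and unique almost everywhere.

Put $k(\sigma(x)h)=k_0(x)\rho_1(h)$, a right-equivariant Borel function. Then
$Tf=\langle k,f\rangle_\mu$ whenever $f\circ\sigma$ is simple, and hence for all
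$f\in\D$ by continuity. Since $T$ determines $m$, it determines $k$ almost
everywhere.

\subsection{The equivariance constraint}\label{sec:step3}

For $h\in H_2$ put $k^h(y)=\rho_2(h)^{-1}k(hy)$. Invariance of $\mu$ gives
\[
 \rho_2(h)^{-1}\langle k,\pi_1(h)f\rangle_\mu=\langle k^h,f\rangle_\mu .
\]
By uniqueness, Eq.~\ref{eq:T} holds for $T=\langle k,\cdot\rangle_\mu$ if and
only if
\begin{equation}\label{eq:ae}
 \text{for each }h\in H_2,\qquad k^h=k\ \text{ almost everywhere.}
\end{equation}
Every $k\in\K_G$ satisfies this. Conversely, let $k$ be Borel and satisfy
Eq.~\ref{eq:ae}. We need a version of $k$ that obeys the constraint at every
point. Give $H_2$ a Haar measure, and define
\[
 \kappa(y)=\begin{cases}
 A&\text{if }k^h(y)=A\text{ for almost every }h\in H_2,\\
 0&\text{if there is no such }A.
 \end{cases}
\]
We have $k^h(h_2yh_1)=\rho_2(h_2)\,k^{hh_2}(y)\,\rho_1(h_1)$, and $h\mapsto hh_2$
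preserves Haar null sets. So $y$ and $h_2yh_1$ fall under the same case, and
Eq.~\ref{eq:KG} holds in either case. Thus $\kappa\in\K_G$.

The set of pairs $(h,x)$ with $k^h(\sigma(x))\neq k(\sigma(x))$ is Borel, and by
Eq.~\ref{eq:ae} its slice at each $h$ is null. By Fubini's theorem its slice at
almost every $x$ is null. For these $x$ we have
$\kappa(\sigma(x))=k(\sigma(x))$. Hence $\kappa=k$ almost everywhere, so $\kappa$
is locally integrable and $T=\langle\kappa,\cdot\rangle_\mu$. Taking $\mu=dy$
proves (b).

\subsection{The twisted correlation}

In Eq.~\ref{eq:corr}, put $g=s_2(x)$ and represent each coset $y$ by $s_1(y)$. By
Eqs.~\ref{eq:h} and~\ref{eq:KG} the integrand becomes
\[
 \kappa(s_2(x)^{-1}s_1(y))\,f(s_1(y))
 =\lk(s_2(x)^{-1}y)\,\rho_1(\h_1(y,s_2(x)^{-1}))\,f_C(y).
\]
This proves (c), and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Intertwiners: Other Settings}\label{sec:general}

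\subsection{Integral operators}\label{sec:original}

We first compare our hypotheses with the original ones. Weil's formula
\citep[Section~2.6]{Folland95} states that, for suitably normalized left Haar
measures and integrable $\psi$,
\[
 \int_G\psi(g)\,dg=\int_{G/H_1}\int_{H_1}\psi(yh)\,dh\,dy.
\]
For compact $H_1$ it turns Eq.~\ref{eq:corr} into the integral over $G$ written
by \citet{CGW18}. For non-compact $H_1$ that integral diverges unless its
integrand vanishes almost everywhere, a difficulty discussed by \citet{Fluhr26}.
This is why we integrate over $G/H_1$.

\citet{CGW18} assume that the layer is an integral operator, with a kernel $K$ on
$G\times G$ or on $G/H_2\times G/H_1$, and take $s_2(H_2)=e$. Suppose the
integrals converge absolutely on an invariant domain $E\supseteq\D$. Then
$T=\langle k,\cdot\rangle_{dy}$ on $E$, where $k$ is the right-equivariant
function given in the two cases by
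\[
 k(y)=\int_{H_1}K(e,yh)\rho_1(h)^{-1}\,dh,
 \qquad\qquad k(s_1(x))=K(H_2,x).
\]
So an equivariant operator of either kind restricts to an element of $\HH_G$.
Since $\kappa=k$ almost everywhere, it equals $\kappa\,\star$ on all of $E$.

Smaller domains can be used as well. Once $T=\langle k,\cdot\rangle_{dy}$ is
assumed, with $k$ locally integrable, Section~\ref{sec:step2} is needed only for
uniqueness. For this it is enough that $E$ contain the continuous fields
$f_\varphi(g)=\int_{H_1}\rho_1(h)\varphi(gh)\,dh$ with $\varphi\in C_c(G,V_1)$,
because Weil's formula gives $\langle k,f_\varphi\rangle_{dy}=\int_Gk\varphi\,dg$.
If $k$ is continuous, this identity shows that Eq.~\ref{eq:T} forces $k^h=k$
everywhere, and neither $\sigma$ nor the essential value is needed. For continuous
kernels the correspondence therefore holds without second countability. This
includes all discrete groups, where every linear map on finitely supported fields
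has a kernel.

\subsection{Singular measures}

The identity is continuous, but on a non-discrete space it does not ignore null
sets. Such layers are still described by $\K_G$, and hence by $\K_C$ and $\K_D$,
if we change the measure.

\begin{theorem}\label{thm:measure}
Suppose that $\rho_1$ and $\rho_2$ preserve inner products, as can be arranged
when the $H_i$ are compact. The continuous intertwiners $\D\to\I_G^2$ are exactly
the maps
\[
 [\Phi f](g)=\int_{G/H_1}\kappa(y)f(gy)\,d\mu(yH_1),
\]
where $\mu$ is an $H_2$-invariant Radon measure and $\kappa\in\K_G$ is locally
$\mu$-integrable.
\end{theorem}

\begin{proof}
Sections~\ref{sec:step1}--\ref{sec:step3} show that these maps are continuous
intertwiners. Conversely, let $\Phi\neq0$ be a continuous intertwiner, and define
$T$ and $m$ by Eqs.~\ref{eq:eval} and~\ref{eq:m}. Give $\Hom(V_1,V_2)$ the
Hilbert--Schmidt norm. There is a unique Radon measure $\mu$ such that $m=k_0\mu$
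for a Borel function $k_0$ with $\|k_0\|=1$. This is the usual polar
decomposition. For existence, normalize the density of $m$ with respect to the
sum of the variations of its entries. For uniqueness, compare densities with
respect to the sum of two candidates.

As in Section~\ref{sec:step2}, $T=\langle k,\cdot\rangle_\mu$. For $h\in H_2$ put
$\mu^h(A)=\mu(hA)$. Eq.~\ref{eq:T} and a change of variable give
$T=\rho_2(h)^{-1}T\pi_1(h)=\langle k^h,\cdot\rangle_{\mu^h}$, so that
$m=(k^h\circ\sigma)\mu^h$. The $\rho_i$ preserve norms, so $\|k^h\|=1$, and
uniqueness gives $\mu^h=\mu$. Section~\ref{sec:step3} now replaces $k$ by an
element of $\K_G$.
\end{proof}

\subsection{Distributions}

Section~\ref{sec:step1} makes no analytic assumption, so it also proves the
versions of the theorem in which kernels are generalized functions. Let $G$ be a
Lie group and $E$ the space of smooth fields in $\D$, with its test function
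topology. If each map $f\mapsto[\Phi f](g)$ is continuous, then $T$ is by
definition a distributional kernel on $G/H_1$. Eq.~\ref{eq:T} is its equivariance
constraint, and Eq.~\ref{eq:eval} is correlation with it.

Similarly, let $\Phi$ be a bounded intertwiner between $L^2$ spaces of fields,
for unitary $\rho_i$ and invariant measures on both $G/H_i$. Let $E$ be the span
of the fields $\pi_1(\varphi)f=\int_G\varphi(u)\pi_1(u)f\,du$, with
$\varphi\in C_c(G)$ and $f\in L^2$. This space is invariant and dense. Both
$\pi_1(\varphi)f$ and its image $\pi_2(\varphi)\Phi f$ are continuous fields,
being convolutions of $\varphi$ with locally integrable functions. So
Eq.~\ref{eq:eval} holds on $E$ for a unique $T$, and determines $\Phi$.

The pointwise description by $\K_D$ does not extend this far, as differential
operators show \citep[cf.][]{JW22}. The gradient is an $\SE2$-equivariant map
from scalar to vector fields on the plane, and its kernel is supported at the
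origin. There Eq.~\ref{eq:KD} reads $\bar\kappa(0)=R\,\bar\kappa(0)$ for all
rotations $R$, which has only the zero solution.

\section{Examples}\label{sec:examples}

\subsection{Fields on the sphere}

Let $G=\SO3$, and let $H_1=H_2$ be the group of rotations about the $z$-axis. The
rotations $Y(\beta)$ about the $y$-axis, for $0\le\beta\le\pi$, represent the
double cosets. For $0<\beta<\pi$ the stabilizer is trivial, so $\bar\kappa(\beta)$
is unconstrained. Since $Y(\pi)^{-1}hY(\pi)=h^{-1}$, the constraints at the poles
are
\[
 \bar\kappa(0)=\rho_2(h)\bar\kappa(0)\rho_1(h)^{-1},\qquad
 \bar\kappa(\pi)=\rho_2(h)\bar\kappa(\pi)\rho_1(h).
\]
The poles have measure zero in Theorem~\ref{thm:main}. In
Theorem~\ref{thm:measure} they can carry atoms, which give the layers that read
the input at the output point or at its antipode.

\subsection{Fields on Euclidean space}

Let $G=\SE3$ and $H_1=H_2=\SO3$. Represent the cosets by translations, and the
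double cosets by the translations through $re_z$, for $r\ge0$. Eq.~\ref{eq:KD}
says that $\bar\kappa(r)$ intertwines the rotations about the $z$-axis if $r>0$,
and all rotations if $r=0$. A rotation invariant Radon measure on $\R^3$ is a
mixture of uniform measures on spheres, with a radial measure $\nu$. So every
continuous layer has the form
\[
 [\Phi f](x)=\int_{[0,\infty)}\int_{\SO3}
 \rho_2(R)\,\bar\kappa(r)\,\rho_1(R)^{-1}f(x+rRe_z)\,dR\,d\nu(r).
\]
The choice $d\nu=4\pi r^2dr$ gives the ordinary steerable convolutions, and
$\nu=\delta_0$ gives the pointwise layers $f\mapsto\bar\kappa(0)f$.

\section{Conclusion}

A field on a coset space, a kernel on a coset or double coset space, and the
value of a layer at the identity are all restrictions of equivariant functions.
In each case the remaining constraint is found by asking which group elements
carry one retained point to another. This accounts for all of the algebra in the
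convolution theorem. The analysis consists of taking one density and choosing a
good version of it.

\end{document}
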